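# Mediated Remote Synchronization of Noisy Kuramoto–Sakaguchi Oscillators: How Many Mediators Suffice in General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconnected oscillators are believed to synchronize more readily when they share more neighbors, called *mediators*. We prove this for noisy Kuramoto–Sakaguchi networks with any phase shift $\alpha\in(0,\pi/2)$. Let $n$ identical oscillators have the same $m$ neighbors and receive the same additive phase noise of intensity $\epsilon$. Let the rest of the network have bounded degrees, bounded frequencies and independent noise, with arbitrary size and topology. There is a constant $K$, independent of this size and topology, such that if $\epsilon\ge K$ and $m\ge K\epsilon$, the $n$ oscillators synchronize almost surely from every initial state. For large phase shifts, the order $\epsilon$ of the number of mediators is optimal. For complete bipartite networks of identical oscillators with only the shared noise, which may now be arbitrarily weak, we find the exact threshold. From almost every initial state, synchronization occurs almost surely if $m+n\cos2\alpha>0$, and fails almost surely if $m+n\cos2\alpha<0$. This proves a global, noisy form of a conjecture of Qin et al. Without noise, the global form is false.

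## I. Introduction

Distant cortical regions can oscillate in phase without a direct anatomical link. Such *remote synchronization* has been related to symmetries of the network [2], and the coherence of two regions has been found to grow with the number of their common neighbors [3]. These neighbors, or *mediators*, need not be coherent themselves [4].

Qin, Cao, Anderson, Bassett and Pasqualetti [1] studied this effect for $n$ Kuramoto–Sakaguchi oscillators joined to $m<n$ mediators in a complete bipartite graph. They showed that a locally stable, phase-locked, remotely synchronized state exists if $\alpha<\arctan\sqrt{(n+m)/(n-m)}$, that is, if $m+n\cos2\alpha>0$, and not if the inequality is reversed. Their simulations led to two further suggestions. First, mediators should play the same role when the bipartite graph is part of a general network. Second, they conjectured that once the mediators outnumber the mediated oscillators, remote synchronization is stable for every phase shift. Both statements involve motions that are not phase-locked, so there is no equilibrium about which to linearize.

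**Related work:** Local stability results are available for a star with a strongly detuned center [5] and for cluster synchronization without phase shift [6]. Pomés, Pietras and Montbrió [7] found bipartite states with only one synchronized side, and analyzed them for infinite populations on the Ott–Antonsen manifold. Pikovsky, Bagnoli and Iubini [8] computed transversal exponents exactly for two oscillators and numerically for larger networks, and both signs occur. To our knowledge, no earlier result derives remote synchronization in a general network from the number of mediators.

We use several known ideas. The link between volume contraction, entropy and Fisher information in stochastic flows appears in [9], [10], and volume contraction was applied to noise-driven oscillators in [11]. Identical oscillators with a common input move by Möbius maps [12]–[14]. Proposition 1 is a standard argument from the theory of stochastic persistence [15].

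**Contributions:** First, we prove that enough mediators force remote synchronization in every bounded-degree surrounding network with bounded frequencies and independent noise, provided the mediated oscillators share a phase noise above a fixed intensity. The known entropy identities concern the sum of all exponents of the network. Our main step is an entropy inequality for three collective variables, with errors that do not depend on the size of the network. Second, for every finite complete bipartite network with arbitrarily weak shared noise, we show that the local threshold of [1] is a global one. We also show that the phase-unlocked state seen in the simulations of [1] arises almost surely in an explicit parameter range. Third, we show that the noise cannot be removed from the second result.

**Paper organization:** Section II formulates the problem. Section III states and proves the two theorems. Section IV treats the noise-free case, and Section V concludes. Two lemmas are proved in the Appendix.

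**Notation:** We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathbb S^1$ for the circle. The integral of $F$ against a measure $\mu$ is $\mu(F)$. Stationary measures are probability measures. For matrices, $A:A'=\operatorname{tr}(A^\top A')$.

## II. Problem Formulation

Consider $n\ge2$ *mediated oscillators* $\theta_1,\dots,\theta_n$ and $N\ge m$ other oscillators $\phi_1,\dots,\phi_N$, of which the first $m\ge1$ are the mediators:

$$
\begin{aligned}
d\theta_j&=\Big[\omega+\sum_{p=1}^m\sin(\phi_p-\theta_j-\alpha)\Big]dt+\sqrt{2\epsilon}\,dB,\\
d\phi_p&=\Big[\omega_p+\mathbf 1_{p\le m}\sum_{j=1}^n\sin(\theta_j-\phi_p-\alpha)+\sum_{q=1}^Na_{pq}\sin(\phi_q-\phi_p-\alpha)\Big]dt+\sigma\,dB_p .
\end{aligned}\tag{1}
$$

Here $\alpha\in(0,\pi/2)$, and $B,B_1,\dots,B_N$ are independent Brownian motions. The shared noise $B$ rotates the mediated oscillators rigidly. It cancels in $\theta_j-\theta_l$ and cannot synchronize them by itself. Passing to a rotating frame, we take $\omega=0$.

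**Assumption 1.** We have $\sigma>0$, and $|\omega_p|$, $\sum_q|a_{pq}|$ and $\sum_q|a_{qp}|$ are at most $D$ for all $p$.

The weights may be directed and of either sign, and $D$ need not be small. We call the network *isolated* if $N=m$ and all $a_{pq}$ and $\omega_p$ vanish. The isolated network with $\epsilon=\sigma=0$ is the model of [1].

Let $z_j=e^{i\theta_j}$, $Z=\sum_jz_j$, $W=\sum_{p\le m}e^{i\phi_p}$ and $\Delta=(\sum_{j<l}|z_j-z_l|^2)^{1/2}$. The *remote synchronization manifold* is $\mathcal M=\{\Delta=0\}$.

**Definition 1.** The mediated oscillators *synchronize* if $\Delta(t)\to0$. They do so *exponentially* if $\limsup_{t\to\infty}t^{-1}\log\Delta(t)<0$.

From (1),

$$\frac d{dt}\log|z_j-z_l|=-\tfrac12\operatorname{Re}\big(e^{i\alpha}\bar W(z_j+z_l)\big).\tag{2}$$

Hence $\mathcal M$ and its complement are invariant. Off $\mathcal M$ we have $\frac d{dt}\log\Delta=\ell$, where $\ell$ is a weighted average of the right-hand sides of (2). Thus $|\ell|\le m$, and $\ell$ extends continuously to $\mathcal M$. There, with $\theta$ the common phase,

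$$\ell=-\sum_{p\le m}\cos(\phi_p-\theta-\alpha).$$

## III. Main Results

**Theorem 1 (General networks).** Fix $n\ge2$, $\alpha\in(0,\pi/2)$, $D\ge0$ and $\sigma>0$. There are $K,\gamma>0$, depending only on these four numbers, for which the following statements hold.

(i) If $\epsilon\ge K$ and $m\ge K\epsilon$, then for every network satisfying Assumption 1 and every initial state, almost surely
$$\limsup_{t\to\infty}t^{-1}\log\Delta(t)\le-\gamma\min\{\epsilon,\,m/\epsilon\}.$$

(ii) If $1+n\cos2\alpha<0$ and $m\le\epsilon/K$, then in the isolated network, from every initial state outside $\mathcal M$, the mediated oscillators almost surely do not synchronize.

So at a fixed, sufficiently large noise level, adding mediators produces synchronization however they are wired to the rest of the network. Part (ii) shows that the noise does not do this work, since stronger noise requires more mediators. For the isolated network without independent noise, no lower bound on $\epsilon$ is needed.

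**Theorem 2 (Exact threshold).** Consider the isolated network with $\sigma=0$ and any $\epsilon>0$. For Lebesgue-almost every initial state, the following statements hold almost surely.

(i) If $m+n\cos2\alpha>0$, the mediated oscillators synchronize exponentially. This covers every $\alpha\in(0,\pi/2)$ when $m\ge n$.

(ii) If $m+n\cos2\alpha<0$, they do not synchronize.

(iii) If $n+m\cos2\alpha<0$, they synchronize exponentially, the mediators do not synchronize, and the lifted phases satisfy $\liminf_{t\to\infty}(\phi_p(t)-\theta_j(t))/t>0$ for all $p,j$.

Part (iii) describes a chimera state. Its hypothesis holds for the parameters $n=3$, $m=4$, $\alpha=1.35$ simulated in [1].

### A. Intermediate Results

A state *has access to* $\mathcal M$ if the process started there enters each neighborhood of $\mathcal M$ with positive probability.

**Proposition 1 (From stationary measures to trajectories).** Let the initial state lie outside $\mathcal M$.

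(a) Almost surely, each limit point of $t^{-1}\log\Delta(t)$ equals $\mu(\ell)$ for a stationary measure $\mu$ carried by the limit set of the trajectory.

(b) Suppose $\mu(\ell)<0$ for every stationary $\mu$ on $\mathcal M$. Then almost surely, either $\Delta\to0$ exponentially, or no limit point of the trajectory has access to $\mathcal M$.

*Proof.* For a smooth diffusion on a torus, all weak limits of the empirical measures are almost surely stationary. Since $\ell$ is continuous, this gives (a).

For (b), compactness gives $\mu(\ell)\le-3\gamma_0<0$ for all stationary $\mu$ on $\mathcal M$. There is then $T$ such that $\mathbb E\int_0^T\ell\,dt<-2\gamma_0T$ from every state in $\mathcal M$. Otherwise, time-averaged laws over longer and longer intervals would accumulate at a stationary measure violating the bound. By continuity, the inequality persists on some set $\{\Delta\le\delta\}$.

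Thus $\log\Delta(kT)+2\gamma_0kT$, stopped at the first integer $k$ with $\Delta(kT)>\delta$, is a supermartingale with bounded increments. By Azuma's inequality and a union bound, there is $L$ such that, with probability at least $1/2$, its increase up to step $k$ is below $L+\gamma_0kT$ for all $k$. So $\Delta\to0$ with probability at least $1/2$ whenever $\Delta(0)<e^{-L}\delta$.

By the Markov and Feller properties, the probability of $\{\Delta\to0\}$ is therefore bounded below near each state that has access to $\mathcal M$. By Lévy's zero–one law, this probability, evaluated at the current state, tends to $0$ on the event $\{\Delta\not\to0\}$. Finally, (a) shows that convergence is exponential when it occurs. ∎

In Propositions 2–4 we impose Assumption 1 and $1\le\epsilon\le m$. Positive constants $C,c$ depend only on $(n,\alpha,D,\sigma)$ and may change from line to line. On $\mathcal M$, the process $(\theta,\phi)$ is an elliptic diffusion on a torus. We run it in its unique stationary law and put $\lambda=\mathbb E\ell$.

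Let $M=\sqrt m$, $z=e^{i\theta}$ and $w=e^{-i\alpha}W/M$. The drift of $\phi$ is $g(\phi)+U(\phi)z$, where
$$g_p=\omega_p+\sum_qa_{pq}\sin(\phi_q-\phi_p-\alpha),\qquad (U(\phi)z)_p=\mathbf 1_{p\le m}\,n\operatorname{Im}(ze^{-i\alpha-i\phi_p}).$$
Itô's formula gives

$$d\theta=M\operatorname{Im}(w\bar z)\,dt+\sqrt{2\epsilon}\,dB,\qquad dw=Mv\,dt+d\beta,\qquad v=az+b\bar z+f,\tag{3}$$

with
$$a=\frac n2e^{-2i\alpha},\qquad b=-\frac n{2m}\sum_{p\le m}e^{2i\phi_p},\qquad f=\frac{e^{-i\alpha}}m\sum_{p\le m}\Big(ig_p-\frac{\sigma^2}2\Big)e^{i\phi_p}.$$
Note that $|v|\le C$ and $\ell=-M\operatorname{Re}(w\bar z)$. The martingale $\beta$, with $\beta_0=0$, has a covariance rate $\Sigma$ that is an affine function of $b$, with eigenvalues $\sigma^2(\frac12\pm|b|/n)$.

Write $\mathbb E_0$ for expectation given $(\theta(0),\phi(0))$, and use a hat for conditional means, as in $\hat b_t=\mathbb E_0b_t$. By Lemma 1 in the Appendix, there is a constant $c_0>0$ such that
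$$G=\{|b_0|\le n/2-2c_0\}\quad\text{satisfies}\quad\mathbb P(G^c)\le C/m.\tag{4}$$
Since $b$ has bounded drift, $\hat b_t$ is $C$-Lipschitz in $t$. So there is a constant $\tau_0\le1$ such that $|\hat b_t|\le n/2-c_0$ on $G$ for $t\le\tau_0$. In that case $\hat\Sigma_t\succeq c\,\mathrm{Id}$, and the real-linear map $A_tz=az+\hat b_t\bar z$ has an inverse that is bounded by $C$ and $C$-Lipschitz in $t$. Put
$$Q(t)=\mathbb E_0|w_t-\hat w_t|^2,\qquad V(t)=m\,\mathbb E_0\big(|b_t-\hat b_t|^2+|f_t-\hat f_t|^2\big).$$
Then

$$dw=M(A_tz+\hat f_t)\,dt+r\,dt+d\beta,\qquad \mathbb E_0|r_t|^2\le2V(t).\tag{5}$$

The next result shows that the coefficients $b,f$ can be predicted about as accurately as $w/M$.

**Proposition 2 (Predictability).** On $G$, for $t\le\tau_0$, we have $V(t)\le C\big(1+Q(t)+\int_0^tQ\big)$.

*Proof.* Lift $\phi$ to $\mathbb R^N$ with the Euclidean norm. The Jacobian of $g$ has absolute row and column sums at most $2D$, so $g$ is $2D$-Lipschitz. By Cauchy–Schwarz, $Mb$ and $Mf$ are $C$-Lipschitz functions of $\phi$.

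Let $\phi'$ solve the equation of $\phi$, with the same initial state and the same $B_p$, but with $z$ replaced by $\hat z$. Put $\xi_t=\int_0^t(z-\hat z)\,ds$ and $e(t)=m\,\mathbb E_0|\xi_t|^2$. Then
$$\phi(t)-\phi'(t)=\int_0^t\big[g(\phi)-g(\phi')+(U(\phi)-U(\phi'))z\big]ds+\int_0^tU(\phi')\,d\xi .$$
The last term equals $U(\phi'(t))\xi_t-\int_0^t(dU(\phi'))\xi$. The matrix $U(\phi')$ has $m$ nonzero rows, each an Itô process with bounded coefficients. So this term has conditional mean square at most $C(e(t)+\int_0^te)$. By Gronwall's inequality, so does $\phi(t)-\phi'(t)$.

Given the initial state, $\hat z$ is deterministic. Shifting $(B_1,\dots,B_N)$ by a path with square-integrable derivative moves $\phi'(t)$ by at most $C$ times the $L^2$ norm of that derivative. The Gaussian Poincaré inequality [17] states that a real functional which is $L$-Lipschitz in this sense has variance at most $L^2$. So $Mb(\phi'(t))$ and $Mf(\phi'(t))$ have conditional variance at most $C$, and
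$$V(t)\le C\Big(1+e(t)+\int_0^te\Big).$$

Subtracting conditional means in (5) gives
$$M\,d\xi=A_t^{-1}\big[d(w-\hat w)-(r-\hat r)\,dt-d\beta\big].$$
Integrating the first term by parts yields $e(t)\le C\big(1+Q(t)+\int_0^t(Q+V)\big)$. Combine the two bounds and apply Gronwall's inequality. ∎

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^2$, constant in time and independent of the process, and put $u=w+\zeta/M$. Define $x+iy=u\bar z$ and $\eta=\operatorname{Im}(\zeta\bar z)$. Then
$$\partial_\theta x=y,\qquad\partial_\theta y=-x,\qquad\mathbb E_0\eta^2=1,\qquad\mathbb E_0\ell=-M\,\mathbb E_0x .$$
With $\nabla=\nabla_u$, the drift of a smooth function $F(\theta,u)$ is

$$\mathcal LF=(My-\eta)\partial_\theta F+\epsilon\,\partial_\theta^2F+Mv\cdot\nabla F+\tfrac12\Sigma:\nabla^2F.\tag{6}$$

For $t>0$, let $\rho_t$ be the density of $(\theta_t,u_t)$ given the initial state. The transition density of $(\theta,\phi)$ is smooth and positive, and $w$ is bounded. So $\rho_t$ is smooth and positive with Gaussian tails, and $\log\rho_t$ and its derivatives grow at most polynomially in $u$. This justifies the integrations by parts below. Define the finite quantities
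$$I_\theta(t)=\mathbb E_0(\partial_\theta\log\rho_t)^2,\quad I_u(t)=\mathbb E_0|\nabla\log\rho_t|^2,\quad I(t)=\mathbb E[\mathbf 1_GI_\theta(t)],\quad\mathcal I_\tau=\inf_{0<t\le\tau}I(t).$$

**Proposition 3 (Entropy inequality).** For $0<\tau\le\tau_0$,
$$\lambda\le C\tau^{-2}-\frac\epsilon4\,\mathcal I_\tau+C\sup_{t\le\tau}\mathbb EQ(t).$$

*Proof.* Work on $G$. The entropy $H(t)=-\int\rho_t\log\rho_t$ satisfies $H'=-\mathbb E_0\mathcal L\log\rho_t$. Split $Mv$ as in (5), and write $\Sigma=\hat\Sigma+(\Sigma-\hat\Sigma)$. The terms of (6) contribute to $H'$ as follows.

- The term $My\,\partial_\theta$ gives $M\mathbb E_0\partial_\theta y=\mathbb E_0\ell$.
- The field $M(A_tz+\hat f_t)$ does not depend on $u$ and gives $0$.
- The terms with $\epsilon$ and $\hat\Sigma$ give at least $\epsilon I_\theta+cI_u$.
- The terms with $\eta$ and $r$ are at most $\sqrt{I_\theta}$ and $\sqrt{2VI_u}$ in modulus.

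For the remaining term, Gaussian integration by parts in $\zeta$ gives
$$\mathbb E_0\big[(\Sigma-\hat\Sigma):\nabla^2\log\rho_t\big]=M\,\mathbb E_0\big[((\Sigma-\hat\Sigma)\zeta)\cdot\nabla\log\rho_t\big].$$
Its modulus is at most $C\sqrt{VI_u}$, because $\Sigma$ is affine in $b$. By Young's inequality, for a constant $c_1\in(0,\frac14]$,

$$H'\ge\mathbb E_0\ell+\frac\epsilon2I_\theta+c_1I_u-C(1+V).\tag{7}$$

Gaussians maximize entropy at given variance, so $H\le C+\log(1+Q)$. Jensen's inequality and the Sobolev embedding $W^{1,2}(\mathbb S^1\times\mathbb R^2)\subset L^4$, applied to $\sqrt{\rho_t}$, give $-H\le\log\int\rho_t^2\le C+2\log(1+I_\theta+I_u)$. Hence $H^2\le C(1+Q+I_\theta+I_u)$.

Choose $\varphi\in C_c^\infty(0,\tau)$ with $\int\varphi^2=1$ and $\int\varphi'^2\le C\tau^{-2}$. Then
$$\int\varphi^2H'=-2\int\varphi\varphi'H\le c_1\int\varphi^2(1+Q+I_\theta+I_u)+C\tau^{-2}.$$
Together with (7), this gives
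$$\int\varphi^2\,\mathbb E_0\ell\le C\tau^{-2}+\int\varphi^2\Big(-\frac\epsilon4I_\theta+C(Q+V)\Big).$$
Multiply by $\mathbf 1_G$, take expectations, and use Proposition 2. By (4) and $|\ell|\le m$, the left-hand side becomes $\lambda$ up to an error of at most $C$. ∎

It remains to show that $\mathcal I_\tau$ controls $Q$ and cannot be too small.

**Proposition 4 (Bounds by the Fisher information).** There are positive constants $\tau_1\le\tau_0$ and $M_1$ such that, if $\lambda\ge-m/\epsilon$, $0<\tau\le\tau_1$ and $M\ge\max\{M_1,1/\tau\}$, then
$$\sup_{t\le\tau}\mathbb EQ(t)\le C+C(1+\epsilon\tau)\,\mathcal I_\tau,\qquad \epsilon\,\mathcal I_\tau\ge c\min\{\epsilon,m/\epsilon\}.$$

*Proof.* Put $\kappa=\epsilon/M\le M$, and evaluate the process at a fixed time $t\in(0,\tau]$. We use two facts. By stationarity, $\mathbb E\mathcal LF=0$. By integration by parts, for $F$ that may also depend on the initial state,

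$$\big|\mathbb E[\mathbf 1_G\partial_\theta F]\big|\le\sqrt{I(t)\,\mathbb EF^2}.\tag{8}$$

*Step 1: moments.* The identity $\mathbb E\mathcal Lx=0$ reads $\mathbb E[y^2-\eta y/M-\kappa x+\operatorname{Re}(v\bar z)]=0$. Since $\kappa\mathbb Ex=-\epsilon\lambda/m\le1$, we get $\mathbb Ey^2\le C$.

For $1\le R\le M$, let $k(x)=x/\sqrt{1+x^2/R^2}$ and $\Theta_R=\mathbb E[xk(x)]$. Then $|k|\le\min\{|x|,R\}$ and $0<k'\le1$. Stationarity with $F=\int_0^xk^2$ gives
$$\mathbb E[k^2y^2]\le\mathbb E\Big[\frac{|\eta y|k^2}M+\kappa\big(k^2|x|+2|k|y^2\big)+Ck^2+\frac{C|k|}M\Big].$$
The first term on the right is at most $\frac12k^2y^2+\frac12\eta^2$. Hence $\mathbb E[k^2y^2]\le C(1+\kappa R)(1+\Theta_R)$.

Now use (8) with $F=ky$, for which $\partial_\theta F=k'y^2-kx$. Since $|w|\le M$, (4) gives $\mathbb E[\mathbf 1_{G^c}x^2]\le C$. So $\Theta_R\le C+C\sqrt{I(t)(1+\kappa R)(1+\Theta_R)}$, and therefore

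$$\Theta_R\le C+C(1+\kappa R)\,I(t).\tag{9}$$

As $\Theta_R$ does not depend on $t$, (9) also holds with $\mathcal I_\tau$ in place of $I(t)$.

*Step 2: the bound on $Q$.* Take $R=M\tau$, so that $\kappa R=\epsilon\tau$. By (3), $|w_t-w_0|\le CR+|\beta_t|$, and $\mathbb E_0|\beta_t|^2\le C$. If $|w_0|>R$, this gives $Q(t)\le CR^2$. If $|w_0|\le R$, it gives $|w_t|\le C\min\{|w_t|,R\}+|\beta_t|$, and we use $Q(t)\le\mathbb E_0|w_t|^2$. By stationarity and $\mathbb Ey^2\le C$,
$$\mathbb EQ(t)\le C+C\,\mathbb E\min\{|w|^2,R^2\}\le C(1+\Theta_R).$$
The first claim follows from (9).

*Step 3: the lower bound.* Suppose $I(t)\le(1+\kappa)^{-2}$. Then (9) with $R=1$ gives $\mathbb E|u|\le C$. For $L\ge1$ let $\chi(u)=\chi_0(u/L)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on the unit disk and to $0$ outside the disk of radius $2$. By Markov's inequality, $\mathbb E|1-\chi|$ and $\mathbb E|y\nabla\chi|$ are at most $C/L$. Also $\mathbb E(|b_t-b_0|+|f_t-f_0|)\le C\sqrt t$. So $\mathbb E\mathcal L(y\chi)=0$ gives
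$$|\operatorname{Im}a+\mathbb E\Phi|\le C\big(1/L+L/M+\sqrt t\big),\qquad\Phi=\chi\,\big(\operatorname{Im}(b_0\bar z^2+f_0\bar z)-xy-\kappa y\big).$$
The function $\Phi$ has zero mean in $\theta$ and is bounded by $CL^2(1+\kappa)$. It is therefore the $\theta$-derivative of a function with a bound of the same form. By (8) and (4), $|\mathbb E\Phi|\le CL^2(1+\kappa)(\sqrt{I(t)}+1/m)$. Hence
$$\frac n2\sin2\alpha=|\operatorname{Im}a|\le C\Big(\frac1L+\frac{L^2}M+\sqrt t+L^2(1+\kappa)\sqrt{I(t)}\Big).$$
Choose $L$ large, then $M_1$ large and $\tau_1$ small. This gives $I(t)\ge c(1+\kappa)^{-2}$, which also holds if the supposition of this step fails. Finally, $\epsilon(1+\kappa)^{-2}\ge\frac14\min\{\epsilon,m/\epsilon\}$. ∎

We now turn to the setting of Theorem 2, where $\mathcal M$ can carry infinitely many stationary measures.

**Proposition 5 (Incoherent mediators always contract).** Consider the isolated network with $\sigma=0$ and $\epsilon>0$, and an ergodic stationary measure $\mu$ on $\mathcal M$. If all mediators coincide $\mu$-almost surely, then $\mu(\ell)$ has the sign of $-(m+n\cos2\alpha)$. Otherwise $\mu(\ell)<0$.

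*Proof.* The variables $\psi_p=\phi_p-\theta+\alpha$ satisfy the closed system
$$d\psi_p=(h-n\sin\psi_p)\,dt-\sqrt{2\epsilon}\,dB,\qquad h=-\sum_q\sin(\psi_q-2\alpha).$$
We regard $\mu$ as the law of $\psi$. With $\mathsf R=\sum_p\partial_p$ and $\mathsf S=\sum_p\sin\psi_p\,\partial_p$, the drift is $\mathsf X=h\mathsf R-n\mathsf S$, and $\ell=\mathsf Rh$.

If all $\psi_p$ coincide, their common value has density proportional to $\exp\big(\operatorname{Re}[(n+me^{-2i\alpha})e^{i\psi_1}]/\epsilon\big)$. So $\mu(e^{i\psi_1})$ is a positive multiple of $n+me^{2i\alpha}$. Thus $\mu(\ell)=-m\operatorname{Re}\,\mu(e^{i(\psi_1-2\alpha)})$ has the stated sign.

Now suppose that they do not coincide. The fields $\mathsf R$, $\mathsf S$ and $[\mathsf R,\mathsf S]$ span the Lie algebra of the Möbius group of the circle, acting on all coordinates at once. Its orbits are thus invariant. They are determined by coincidences, cyclic order and cross-ratios, so the ergodic measure $\mu$ is carried by one orbit.

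This orbit has a smooth Möbius-invariant volume $\nu$. If there are exactly two distinct phases, say $\psi_1\ne\psi_2$, it is $d\psi_1d\psi_2/\sin^2\frac{\psi_1-\psi_2}2$. If there are more, it is Haar measure. In both cases
$$\operatorname{div}_\nu\mathsf R=0,\qquad\operatorname{div}_\nu\mathsf X=\mathsf Rh=\ell .$$
The fields $\mathsf R$, $\mathsf X$ and $[\mathsf R,\mathsf X]=\ell\,\mathsf R-n[\mathsf R,\mathsf S]$ span every tangent space of the orbit. By Hörmander's theorem [18], $\mu=\rho\nu$ for a smooth density $\rho$.

The stochastic flow $\Psi_t$ has $\nu$-Jacobian $J_t=\exp\int_0^t\ell\,ds$. Let $\psi$ have law $\mu$, and put $\Gamma=J_t\,\rho(\Psi_t\psi)/\rho(\psi)$. A change of variables gives $\mathbb E\Gamma\le1$. So $\log\rho(\Psi_t\psi)-\log\rho(\psi)$ has an integrable positive part. Its two terms have the same law. Truncating both and using monotone convergence on the positive and negative parts shows that its mean is zero. Therefore
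$$t\mu(\ell)=\mathbb E\log\Gamma\le\log\mathbb E\Gamma\le0 .$$

Suppose $\mu(\ell)=0$. Then $\Gamma=1$, so each $\Psi_t$ preserves $\mu$ almost surely. For a smooth function $F$ on the torus, the process $\mu(F\circ\Psi_t)$ is then constant. By Itô's formula its martingale part is $-\sqrt{2\epsilon}\,\mu(\mathsf RF)B(t)$, so $\mu(\mathsf RF)=0$. Thus $\mu$ is invariant under rigid rotations, and stationarity reduces to $\mu(\mathsf XF)=0$.

For $F=\sum\sin\psi_p$, the rotation average of $\mathsf XF$ is $\frac12|W|^2\sin2\alpha$. Hence $W=0$ and $h=0$ almost surely. But then $F=\sum\cos\psi_p$ gives $\mu(\mathsf XF)=nm/2\neq0$, a contradiction. ∎

### B. Proof of Theorem 1

(i) We first show that $\lambda\le-\gamma\min\{\epsilon,m/\epsilon\}$ for a constant $\gamma\in(0,1]$. We may assume $\lambda\ge-m/\epsilon$. For $\tau$ and $M$ as in Proposition 4, Propositions 3 and 4 give
$$\lambda\le C\tau^{-2}-\frac\epsilon4\,\mathcal I_\tau+C_1(1+\epsilon\tau)\,\mathcal I_\tau ,$$
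with constants independent of $\tau$. Fix $\tau=\min\{\tau_1,1/(16C_1)\}$, and take $K\ge\max\{16C_1,M_1,1/\tau\}$. The hypotheses imply $M\ge K$, so Proposition 4 applies, and
$$\lambda\le C\tau^{-2}-\frac\epsilon8\,\mathcal I_\tau\le C\tau^{-2}-c\min\{\epsilon,m/\epsilon\}.$$
The minimum is at least $K$, so the claim follows on enlarging $K$.

Next, every state has access to $\mathcal M$. By the support theorem [19], the process follows, arbitrarily closely and with positive probability, any finite trajectory obtained by replacing the Brownian paths with piecewise smooth controls. Choose $\phi_*$ such that $\phi_*-\alpha+\pi$ differs from every $\theta_j(0)$. Set $B=0$, and use the $B_p$ to move all mediators quickly to $\phi_*$ and hold them there. Then every $\theta_j$ tends to $\phi_*-\alpha$. Proposition 1 now proves (i).

(ii) Let $\rho$ be the stationary density of $(\theta,\phi)$ on $\mathcal M$. Put $I=\mathbb E(\partial_\theta\log\rho)^2$, $s^2=\mathbb E|w|^2$ and $X+iY=w\bar z$. As in (8), $|\mathbb E\partial_\theta F|\le\sqrt{I\,\mathbb EF^2}$.

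Stationarity of $\mathbb E\log\rho$ shows that $\epsilon I$ is at most minus the mean divergence of the drift. This divergence is a first harmonic in $\theta$ with amplitude at most $(n+1)M|w|$. Hence $\epsilon I\le CMs\sqrt I$, that is, $M\sqrt I\le Csm/\epsilon$.

In the isolated network $Mf=-\sigma^2w/2$. So stationarity of $\mathbb E|w|^2$ gives
$$\sigma^2(s^2-1)=2M\,\mathbb E\operatorname{Re}\big(\bar w(az+b\bar z)\big)=O(Ms\sqrt I)=O(s^2m/\epsilon).$$
For small $m/\epsilon$, therefore, $s^2=1+O(m/\epsilon)$ and $M\sqrt I=O(m/\epsilon)$. Since $Y^2-X^2=\partial_\theta(XY)$ and $|XY|\le M|w|$, we get $\mathbb EY^2=\frac12+O(m/\epsilon)$. Likewise $\mathbb E[b\bar z^2]=O(m/\epsilon)$.

Stationarity of $\mathbb EX$ reads $(\epsilon+\sigma^2/2)\,\mathbb EX=M\,\mathbb E[Y^2+\operatorname{Re}(a+b\bar z^2)]$. Thus
$$\lambda=-M\,\mathbb EX=-\frac m{2\epsilon+\sigma^2}\big(1+n\cos2\alpha+O(m/\epsilon)\big),$$
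which is positive if $K$ is large. By Proposition 1(a), $\Delta\to0$ would force $t^{-1}\log\Delta\to\lambda>0$, which is impossible. ∎

### C. Proof of Theorem 2

(i) By Proposition 5 and ergodic decomposition, $\mu(\ell)<0$ for every stationary $\mu$ on $\mathcal M$. By Lemma 2 in the Appendix, from almost every initial state the trajectory almost surely has a limit point with access to $\mathcal M$. Proposition 1(b) gives the claim.

(ii) Subtracting $\sqrt{2\epsilon}B$ from all phases moves the noise to the mediators, so the two sides play symmetric roles. The hypothesis implies $n>m$. Hence the mediators synchronize, by (i) with the sides exchanged, or trivially if $m=1$. If also $\Delta\to0$, then Propositions 1(a) and 5 make every limit point of $t^{-1}\log\Delta$ positive, which is impossible.

(iii) Here $m>n$. The first claim is (i), and the second is (ii) with the sides exchanged. For the third, define the cyclic products
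$$\Pi=\prod_{j=1}^n|z_j-z_{j+1}|,\qquad\Pi'=\prod_{p=1}^m|e^{i\phi_p}-e^{i\phi_{p+1}}|.$$
By (2) and its counterpart for the mediators,

$$\dot\Pi=-\operatorname{Re}(e^{-i\alpha}\bar ZW)\,\Pi,\qquad\dot\Pi'=-\operatorname{Re}(e^{i\alpha}\bar ZW)\,\Pi'.\tag{10}$$

The drifts of $\sum\theta_j$ and $\sum\phi_p$ are $\operatorname{Im}(e^{-i\alpha}\bar ZW)$ and $-\operatorname{Im}(e^{i\alpha}\bar ZW)$. Eliminating $\bar ZW$ gives
$$mn\sin2\alpha\,\Big(\frac1m\sum_p\phi_p-\frac1n\sum_j\theta_j+\sqrt{2\epsilon}B\Big)=(n+m\cos2\alpha)\log\Pi-(m+n\cos2\alpha)\log\Pi'+\text{const}.$$
By (i), the term with $\Pi$ grows at least linearly. The term with $\Pi'$, taken with its sign, is bounded below, and $B(t)/t\to0$. Phases on the same side never cross, so their lifts stay within a bounded distance of each other. The claim follows. ∎

## IV. The Noise-Free Case

Theorem 2(i) fails for $\epsilon=0$, even for a single pair with arbitrarily many mediators. The reason is a time-reversal symmetry, used here as it was for Josephson arrays in [16].

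**Proposition 6.** Consider the isolated network with $\epsilon=\sigma=0$ and $n=2$. Suppose that $m$ is even, or that $m\ge3$ and $\alpha>\pi/4$. Then a nonempty open set of initial states consists of periodic solutions that do not synchronize.

*Proof.* Write $\theta_{1,2}=\vartheta\pm(\pi/2-\delta)$ and $y_p=\phi_p-\vartheta$. With $S=\sum_p\cos(y_p-\alpha)$ and $S'=\sum_p\sin(y_p-\alpha)$,
$$\dot\delta=S\cos\delta,\qquad\dot\vartheta=S'\sin\delta,\qquad\dot\phi_p=-2\sin\delta\,\sin(y_p+\alpha).$$
This system is invariant under $(\delta,t)\mapsto(-\delta,-t)$. A solution is thus symmetric about each zero of $\delta$, and is periodic if $\delta$ has two zeros. It then returns to $\theta_1-\theta_2=\pi$ forever.

A computation gives $\dot S=\big(m\cos2\alpha-\sum_p\cos2y_p+S'^2\big)\sin\delta$. In the first case, put half of the $y_p$ at $0$ and half at $\pi$. In the second, put $y_p=2\pi p/m$. With $\delta=0$ these are equilibria, and the bracket equals $m(\cos2\alpha-1)$ and $m\cos2\alpha$, respectively. Both values are negative, so the linearized equation for $\delta$ is a harmonic oscillator. After a small perturbation of $\delta(0)$, the function $\delta$ changes sign twice. This property is open in the initial state. ∎

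## V. Conclusion

Under independent noise in the surrounding network and a sufficiently strong shared phase noise, enough mediators guarantee remote synchronization for any phase shift in $(0,\pi/2)$. The number needed depends on bounds for the degrees and frequencies, but not on the size or topology of the surrounding network. In the isolated bipartite network, arbitrarily weak shared noise turns the local threshold of [1] into a global one, valid for all $n$ and $m$.

Two questions remain open. We do not know whether the condition $\epsilon\ge K$ in Theorem 1(i) can be dropped. Also, Proposition 6 refutes only the almost-global reading of the noise-free conjecture of [1]. We have not decided whether the noise-free model has a locally stable remotely synchronized motion for all $m>n$ and all $\alpha$.

## Appendix

**Lemma 1.** Under Assumption 1, the stationary process on $\mathcal M$ satisfies (4) for some constant $c_0>0$.

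*Proof.* The function
$$\Lambda(\phi)=\min_{\vartheta}\Big(\frac1m\sum_{p\le m}\sin^2(\phi_p-\vartheta)\Big)^{1/2}=\Big(\frac12-\frac{|b|}n\Big)^{1/2}$$
is $1$-Lipschitz in the maximum norm. In this norm, $\phi(t_0)$ is within $(n+2D)t_0$ of the vector $\psi$ with entries $\psi_p=\phi_p(0)+\sigma B_p(t_0)$. Fix $t_0>0$ so small that $\frac12(1-e^{-\sigma^2t_0})\ge4(n+2D)^2t_0^2$.

Given the initial state, $\frac1m\sum_{p\le m}e^{2i\psi_p}$ has mean of modulus at most $e^{-2\sigma^2t_0}$ and variance at most $1/m$. By Chebyshev's inequality, its modulus is at most $e^{-\sigma^2t_0}$ with probability at least $1-C/m$. In that case $\Lambda(\psi)\ge2(n+2D)t_0$, so $\Lambda(\phi(t_0))\ge(n+2D)t_0$. Stationarity transfers this bound to time $0$. ∎

**Lemma 2.** In the setting of Theorem 2, from almost every initial state, the trajectory almost surely has a limit point with access to $\mathcal M$.

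*Proof.* We may assume that the initial phases on each side are distinct. Each side moves by Möbius maps [13]. So the trajectory stays in $O\times O'$, the product of the Möbius orbits of the two initial configurations. Let $\mathcal Z=\{Z=W=0\}$.

*Step 1: geometry of an orbit.* A divergent sequence of Möbius maps has a subsequence that converges to a constant away from one point. So on $\overline O\setminus O$ all but at most one of the $z_j$ coincide, and both coincide if $n=2$. In particular $\Pi=0$ and $Z\ne0$ there.

A Möbius map $T$ multiplies $\Pi$ by $\prod_j|T'(z_j)|$. For suitable $r$ and $\vartheta$, convexity of the exponential gives
$$|T'(e^{i\theta})|^{-1}=\cosh r-\sinh r\cos(\theta-\vartheta)\ge e^{-r\cos(\theta-\vartheta)}.$$
If $Z=0$, the product is therefore at most $1$. So $Z$ vanishes on $\overline O$ only where $\Pi$ is maximal. By compactness, $|Z|$ is bounded below on each set $\{\Pi\le\Pi_0\}$ with $\Pi_0<\max_{\overline O}\Pi$. The same holds for $W$ and $\Pi'$ if $m\ge2$. If $m=1$, then $|W|=1$ and $\Pi'=0$.

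*Step 2: every state in $(\overline O\times\overline{O'})\setminus\mathcal Z$ has access to $\mathcal M$.* Let $\mathcal R$ be the closure of the set reachable from this state when $B$ is replaced by piecewise smooth controls. By the support theorem, it suffices to show that $\mathcal R$ meets $\mathcal M$. The set $\mathcal R$ is forward invariant under all controls, and hence also invariant under rigid rotations of the $\theta_j$.

With zero control, $\dot Z=P(e^{-i\alpha}W)$, where $P=\sum_j(iz_j)(iz_j)^\top\neq0$, and similarly for $\dot W$. If exactly one of $Z,W$ vanishes, a rotation makes its derivative nonzero. So we can reach a state with $ZW\ne0$.

From there, use the control to keep $\bar ZW$ real and positive. By (10), $\Pi$ and $\Pi'$ decay at rate $|Z||W|\cos\alpha$. By Step 1, $|Z|$ and $|W|$ stay bounded below. So the control is defined for all time, and $\Pi,\Pi'\to0$.

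Thus $\mathcal R\cap\{\Pi=\Pi'=0\}$ is nonempty, compact and forward invariant. On it, $W\ne0$ and the $z_j$ take at most two values $z,z'$. Take a point of this set that minimizes $\Delta$, and suppose $z\ne z'$. If $z+z'\ne0$, a rotation makes (2) negative. If $z'=-z$, a rotation gives the two phases opposite nonzero velocities. In both cases $\Delta$ decreases, a contradiction. So the minimizer lies in $\mathcal M$.

*Step 3: almost no trajectory converges to $\mathcal Z$.* The set $\mathcal Z$ is empty for $m=1$, so let $m\ge2$. Fix a path of $B$, and let $E$ be the set of initial states, with distinct phases on each side, whose trajectories converge to $\mathcal Z$.

By (10), the divergence of the drift in (1) equals $\frac d{dt}\log(\Pi\Pi')$. So the flow has Jacobian $J_t=(\Pi\Pi')(t)/(\Pi\Pi')(0)$. By Step 1, $\liminf_tJ_t>0$ on $E$. For any neighborhood $\mathcal U$ of $\mathcal Z$, a change of variables and Fatou's lemma give $\int_E\liminf_tJ_t\le\operatorname{Leb}(\mathcal U)$. Since $\mathcal Z$ is a compact null set, $E$ is null.

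By Fubini's theorem, from almost every initial state the trajectory almost surely has a limit point outside $\mathcal Z$. Step 2 applies to that point. ∎
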